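\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\dt}{\mathsf{d}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\Pslow}{\Psi_{\mathsf{slow}}}
\newcommand{\Pfast}{\Psi_{\mathsf{fast}}}

\newtheorem{assmpt}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{pf}{\par\noindent\textbf{PROOF.}\ }{\hfill$\blacksquare$\par\medskip}

\title{Robust Stability of Discrete-time Disturbance Observers:\\
A Short Proof without Tracking Poles or Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the robust stability theorem of Park, Lee, Joo, and Shim for discrete-time disturbance observers (DT-DOBs).
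The theorem concerns single-input single-output linear plants of fixed order and relative degree, with parameters in a box and positive high-frequency gain, controlled through a zero-order hold by a DT-DOB from a general class of designs.
It says that, apart from marginal cases, the closed-loop characteristic polynomial is Schur for all plants under fast sampling exactly when a ``slow'' polynomial is Hurwitz and a ``fast'' polynomial is Schur for all plants.
The original proof starts from the limiting zeros of the sampled plant and accounts for every closed-loop pole.
We use instead two estimates that together cover the whole unstable region, so that no root has to be tracked or counted.
One polynomial division replaces the theorem on limiting zeros, and the argument directly yields a bound on the sampling period that is common to all plants.
\end{abstract}

\section{Introduction}

The disturbance observer (DOB), which goes back to \citet{Ohnishi87}, is a standard means of making an uncertain plant behave like a nominal model.
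In continuous time (CT), \citet{SJ09} found an almost necessary and sufficient condition for its robust stability when the bandwidth of the Q-filter is large.
A minimum phase plant is part of that condition.

The discrete-time (DT) problem is more delicate, because fast sampling gives every plant of relative degree three or more an unstable zero \citep{AHS84}.
Following two conference papers \citep{PJLS15,PS15}, \citet{PLJS19} settled it, up to marginal cases, for a class of DT-DOBs that includes the usual discretization methods.
Their condition asks for a stable nominal loop, a minimum phase CT plant, and the Schur property of one further polynomial, which carries the effect of sampling.
For the forward difference method, \citet{Yun16} reach the same condition by singular perturbation in the state space.
A separation of the spectrum into slow and fast parts also underlies the recent criterion of \citet{LWZ26} for sampled PID control.

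The only proof of the general theorem that we know of is that of \citet{PLJS19}, and it proceeds by locating roots.
It quotes the factorization of the sampled plant into intrinsic zeros and sampling zeros.
It then finds the limits of all closed-loop poles in the variable $z$, finds the limits of those near $z=1$ once more in the variable $\gamma=(z-1)/\Delta$, where $\Delta$ is the sampling period, and matches the two lists by counting.
The count is needed because neither limit, by itself, excludes poles from the zone $\Delta\ll|z-1|\ll1$.

In this paper, we prove the theorem under the same hypotheses without locating the roots.
As in the original proof, stability means the Schur property of the characteristic polynomial.
Our observation is that, once this polynomial is divided by the denominators of the plant, the nominal model, and the nominal controller, its fast approximation holds at every point of $|z|\ge1$ where $|\gamma|$ is large, however close that point is to $z=1$.
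The slow approximation holds where $\gamma$ is bounded.
An unstable pole must therefore be seen by one of the two, and this proves sufficiency for all plants at once.
The converse follows from the same two approximations by the maximum principle.

The theorem, its two test polynomials, and the slow approximation are due to \citet{PLJS19}.
The variable $\gamma$ is that of the delta operator \citep{MG86}.
The appearance of the Euler--Frobenius polynomials under fast sampling is classical \citep{AHS84,WMNP01}, and related expansions of the sampled plant were studied by \citet{TT95} and \citet{Blachuta99}.
What we add is the uniform form of the fast approximation, a short derivation of it, and the resulting proof.
None of the results just cited is used as a premise.
Sections~\ref{sec:problem}--\ref{sec:controller} describe the loop and establish the one estimate needed for the plant, and Section~\ref{sec:main} proves the theorem.
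Section~\ref{sec:remarks} compares the two proofs and relates the characteristic polynomial to the closed-loop transfer functions.

\medskip
\noindent\textbf{Notation}:
A polynomial is Hurwitz if it has no root in $\operatorname{Re}s\ge0$, and Schur if it has no root in $|z|\ge1$.
Polynomials of bounded degree converge if their coefficients do.
The superscript $\dt$ marks DT objects, whose dependence on $\Delta$ is not displayed.
The variables $z$ and $\gamma$ are always tied by $z=1+\Delta\gamma$.
We use two limiting regimes:
\begin{itemize}
\item \emph{slow regime}: $\Delta\to0^+$, with $\gamma$ in a bounded set;
\item \emph{fast regime}: $\Delta\to0^+$ and $|\gamma|\to\infty$, at unrelated rates, with $|z|\ge1$.
\end{itemize}
The symbols $o(\cdot)$ and $O(\cdot)$ are uniform in the plant and in $z$.
For example, $f=o(|z|^m)$ in the fast regime means that for each $\varepsilon>0$ there is $\delta>0$ such that $|f|\le\varepsilon|z|^m$ for all plants whenever $\Delta<\delta$, $|\gamma|>1/\delta$, and $|z|\ge1$.

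\section{Problem Formulation}\label{sec:problem}

The CT plant has order $n$, relative degree $\nu\ge1$, and transfer function
\begin{equation}\label{eq:plant}
P(s)=\frac{N(s)}{D(s)}
=\frac{g\,(s^{n-\nu}+\beta_{n-\nu-1}s^{n-\nu-1}+\dots+\beta_0)}{s^n+\alpha_{n-1}s^{n-1}+\dots+\alpha_0}.
\end{equation}
Its zeros are the roots of $N$, and it is of minimum phase if $N$ is Hurwitz.

\begin{assmpt}\label{asm:plant}
The plant ranges over the set $\mathcal P$ given by finite bounds
$0<\underline g\le g\le\overline g$, $\underline\alpha_i\le\alpha_i\le\overline\alpha_i$, and $\underline\beta_i\le\beta_i\le\overline\beta_i$.
\end{assmpt}

We identify a plant with its parameter vector, so that $\mathcal P$ is compact.
A zero-order hold and a sampler of period $\Delta$ turn $P$ into a DT system $P^\dt=N^\dt/D^\dt$ with input $u$ and output $y$.
For a reference $r$, the DT-DOB-based controller is
\begin{equation}\label{eq:law}
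u=C^\dt(r-y)-Q^\dt\big((P_\nn^\dt)^{-1}y-u\big),
\end{equation}
where $P_\nn^\dt=N_\nn^\dt/D_\nn^\dt$ is the nominal model, $C^\dt=N_\cc^\dt/D_\cc^\dt$ is the nominal controller, and $Q^\dt=N_\qq^\dt/D_\qq^\dt$ is the Q-filter.
Clearing denominators gives $Yu=N_\cc^\dt N_\nn^\dt D_\qq^\dt\,r-Xy$ with
\[
X:=N_\cc^\dt N_\nn^\dt D_\qq^\dt+D_\cc^\dt D_\nn^\dt N_\qq^\dt,
\qquad
Y:=D_\cc^\dt N_\nn^\dt\,(D_\qq^\dt-N_\qq^\dt).
\]
The characteristic polynomial of the loop is therefore
\begin{equation}\label{eq:Psi}
\Psi^\dt:=D^\dt Y+N^\dt X,
\end{equation}
which is Eq.~(14) of \citet{PLJS19} with its terms regrouped.
Using the criterion with which they work, we call the loop \emph{robustly internally stable} if $\Psi^\dt$ is Schur for every $P\in\mathcal P$ (see also Section~\ref{sec:tf}).
The problem is to decide whether this is so for all small $\Delta$.

\section{Basics on Sampled-data Systems}\label{sec:plant}

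Let $(A,B,H)$ be the controllable canonical realization of \eqref{eq:plant}.
Its entries are bounded on $\mathcal P$.
Put $A^\dt:=e^{A\Delta}$ and $B^\dt:=\int_0^\Delta e^{At}B\,dt$, and let
\[
A_\Delta:=\frac{A^\dt-I}{\Delta}=A+O(\Delta),\qquad B_\Delta:=\frac{B^\dt}{\Delta}=B+O(\Delta).
\]
Then $P^\dt=H(zI-A^\dt)^{-1}B^\dt=H(\gamma I-A_\Delta)^{-1}B_\Delta$.
A constant factor common to $N^\dt$ and $D^\dt$ does not affect the roots of $\Psi^\dt$, so we take
$N^\dt=H\operatorname{adj}(\gamma I-A_\Delta)B_\Delta$ and $D^\dt=\det(\gamma I-A_\Delta)$.
As polynomials in $\gamma$, and uniformly on $\mathcal P$,
\begin{equation}\label{eq:ND}
N^\dt\to N(\gamma),\qquad D^\dt\to D(\gamma)\qquad(\Delta\to0^+).
\end{equation}
Since $HA^iB=0$ for $i<\nu-1$ and $HA^{\nu-1}B=g$, the step response of the plant satisfies
\begin{equation}\label{eq:step}
\sigma(t):=H\int_0^te^{A\rho}B\,d\rho=\frac{g\,t^\nu}{\nu!}+O(t^{\nu+1})\qquad(t\to0^+).
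\end{equation}

\citet{PLJS19} write $\Delta^\star_{\mathcal P}$ for the infimum of the periods at which some plant has $HB^\dt=0$, or has two poles that differ by a nonzero integer multiple of $2\pi j/\Delta$.
This number is positive, because $HB^\dt=\sigma(\Delta)>0$ for small $\Delta$ by \eqref{eq:step}, and the poles are bounded on $\mathcal P$.

Sampling enters the stability condition through the normalized Euler--Frobenius polynomial
\begin{equation}\label{eq:EF}
M^\star(z):=\frac1{\nu!}\sum_{i=0}^{\nu-1}b_iz^i,\qquad
b_i:=\sum_{l=1}^{\nu-i}(-1)^{\nu-i-l}\binom{\nu+1}{\nu-i-l}\,l^\nu .
\end{equation}

\begin{lem}\label{lem:plant}
Under Assumption~\ref{asm:plant}, in the fast regime,
\[
P^\dt=o(1)\qquad\text{and}\qquad \gamma^\nu P^\dt=gM^\star(z)+o(|z|^{\nu-1}).
\]
\end{lem}

\begin{pf}
Since $A_\Delta$ is bounded, $(\gamma I-A_\Delta)^{-1}=O(1/|\gamma|)$, which gives the first claim.
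Dividing $\gamma^\nu I$ by $\gamma I-A_\Delta$ gives
\begin{equation}\label{eq:division}
\gamma^\nu P^\dt=\sum_{k=1}^{\nu}\gamma^{\nu-k}HA_\Delta^{k-1}B_\Delta
+HA_\Delta^\nu(\gamma I-A_\Delta)^{-1}B_\Delta .
\end{equation}
The last term is $O(1/|\gamma|)$.
For fixed $\Delta$, the sum is thus the polynomial part of $\gamma^\nu P^\dt$ at $z=\infty$, and its degree is less than $\nu$.
As $|z|\ge1$ in the fast regime, it is enough to show that this polynomial in $z$ converges to $gM^\star$.

The hold reproduces a step exactly, so $P^\dt=(1-z^{-1})\sum_{l\ge1}\sigma(l\Delta)z^{-l}$ for large $|z|$. That is,
\[
\gamma^\nu P^\dt=(z-1)^{\nu+1}\sum_{l\ge1}\frac{\sigma(l\Delta)}{\Delta^\nu}\,z^{-l-1}.
\]
By the binomial theorem, the coefficient of $z^i$ for $0\le i<\nu$ is
\[
\sum_{l=1}^{\nu-i}(-1)^{\nu-i-l}\binom{\nu+1}{\nu-i-l}\frac{\sigma(l\Delta)}{\Delta^\nu},
\]
and this equals $g\,b_i/\nu!+O(\Delta)$ by \eqref{eq:step}.
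\end{pf}

\section{General Expression of the Controller}\label{sec:controller}

Fix a CT nominal model $P_\nn=N_\nn/D_\nn\in\mathcal P$ with high-frequency gain $g_\nn$, and a CT controller $C=N_\cc/D_\cc$ with $D_\cc$ monic and relative degree $\nu_\cc\ge0$.
The DT blocks in \eqref{eq:law} are required to satisfy the following.

\begin{assmpt}\label{asm:ctrl}
For $\Delta$ in some interval $(0,\Delta^\star_{\nn\cc})$, and with limits taken as $\Delta\to0^+$:
\begin{enumerate}
\item[(a)] For each $\mathsf x\in\{\nn,\cc\}$,
\[
N_{\mathsf x}^\dt=M_{\mathsf x}^\dt(z)\,\tilde N_{\mathsf x}(\gamma),\qquad
D_{\mathsf x}^\dt=\tilde D_{\mathsf x}(\gamma),
\]
with polynomials $\tilde N_{\mathsf x}\to N_{\mathsf x}$, $\tilde D_{\mathsf x}\to D_{\mathsf x}$, and $M_{\mathsf x}^\dt\to M_{\mathsf x}^\star$, each of the same degree as its limit.
Moreover, $M_\nn^\star(1)=M_\cc^\star(1)=1$, $\mu:=\deg M_\nn^\star\le\nu$, and $\deg M_\cc^\star\le\nu_\cc$.
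\item[(b)] $D_\qq^\dt(z)$ is monic of degree $n_\qq$, and $N_\qq^\dt(z)$ has degree at most $m_\qq$, where $n_\qq-m_\qq\ge\max\{\nu-\mu,1\}$.
They converge to polynomials $D_\qq^\star$ and $N_\qq^\star$ with $D_\qq^\star(1)=N_\qq^\star(1)=:a_0^\star\ne0$.
\end{enumerate}
\end{assmpt}

Every design admitted by \citet{PLJS19} is covered.
Item (b) holds for the Q-filters of their Eq.~(12).
Item (a) follows from their Assumption~2 on writing each pole or zero factor $(z-p)/\Delta$ there as $\gamma-(p-1)/\Delta$.
For instance, $M_\nn^\star$ is $1$ for forward differences, $z^\nu$ for backward differences, and $((z+1)/2)^\nu$ for the bilinear and the matched pole-zero methods.

\section{Robust Stability Condition under Fast Sampling}\label{sec:main}

The condition is expressed by the two polynomials
\begin{align*}
\Pslow(s)&:=N(s)\big(N_\nn(s)N_\cc(s)+D_\nn(s)D_\cc(s)\big),\\
\Pfast(z)&:=M_\nn^\star(z)\big(D_\qq^\star(z)-N_\qq^\star(z)\big)+\frac g{g_\nn}M^\star(z)N_\qq^\star(z).
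\end{align*}
Let $m:=\mu+n_\qq$.
Assumption~\ref{asm:ctrl}(b) gives $m_\qq<n_\qq$ and $\nu-1+m_\qq<m$.
Hence $\Pfast$ has degree exactly $m$ for every $g$.

\begin{lem}\label{lem:loop}
Let Assumptions~\ref{asm:plant} and~\ref{asm:ctrl} hold. In the slow regime,
\begin{equation}\label{eq:slow}
\Psi^\dt=a_0^\star\,\Pslow(\gamma)+o(1).
\end{equation}
In the fast regime, $D^\dt D_\nn^\dt D_\cc^\dt$ is eventually nonzero and
\begin{equation}\label{eq:fast}
\frac{\gamma^\nu\,\Psi^\dt}{D^\dt D_\nn^\dt D_\cc^\dt}=g_\nn\Pfast(z)+o(|z|^m).
\end{equation}
\end{lem}

\begin{pf}
In the slow regime $z\to1$, so $M_\nn^\dt$ and $M_\cc^\dt$ tend to $1$, while $N_\qq^\dt$ and $D_\qq^\dt$ tend to $a_0^\star$.
Thus $Y=o(1)$ and $X=a_0^\star(N_\nn N_\cc+D_\nn D_\cc)(\gamma)+o(1)$.
Now \eqref{eq:Psi} and \eqref{eq:ND} give \eqref{eq:slow}.

In the fast regime, each of the polynomials $D^\dt$, $\tilde N_{\mathsf x}$, $\tilde D_{\mathsf x}$ in $\gamma$ equals its leading term times $1+o(1)$.
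Hence the denominators do not vanish, and
\[
\gamma^\nu P_\nn^\dt=g_\nn M_\nn^\star(z)+o(|z|^\mu),\qquad
C^\dt=O(|z/\gamma|^{\nu_\cc})=O(1),
\]
where we used $|z/\gamma|\le\Delta+1/|\gamma|$.
By Lemma~\ref{lem:plant}, it follows that $P^\dt C^\dt=o(1)$ and that
\begin{align*}
\frac{\gamma^\nu\,\Psi^\dt}{D^\dt D_\nn^\dt D_\cc^\dt}
&=\gamma^\nu P_\nn^\dt\,\big(D_\qq^\dt-N_\qq^\dt+P^\dt C^\dt D_\qq^\dt\big)+\gamma^\nu P^\dt\,N_\qq^\dt\\
&=\big(g_\nn M_\nn^\star+o(|z|^\mu)\big)\big(D_\qq^\star-N_\qq^\star+o(|z|^{n_\qq})\big)\\
&\qquad+\big(gM^\star+o(|z|^{\nu-1})\big)\big(N_\qq^\star+o(|z|^{m_\qq})\big).
\end{align*}
Multiplying out gives \eqref{eq:fast}, since $\nu-1+m_\qq<m=\mu+n_\qq$.
\end{pf}

We can now prove the main theorem of \citet{PLJS19}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:plant} and~\ref{asm:ctrl} hold, and consider the conditions
\begin{enumerate}
\item[(a)] $N_\nn N_\cc+D_\nn D_\cc$ is Hurwitz;
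\item[(b)] every $P\in\mathcal P$ is of minimum phase;
\item[(c)] $\Pfast$ is Schur for every $P\in\mathcal P$.
\end{enumerate}
If all three hold, there is $0<\overline\Delta<\min\{\Delta^\star_{\mathcal P},\Delta^\star_{\nn\cc}\}$ such that the loop is robustly internally stable for every $\Delta\in(0,\overline\Delta)$.

Conversely, suppose that $N_\nn N_\cc+D_\nn D_\cc$ has a root with positive real part, or that some $P\in\mathcal P$ has a zero with positive real part, or that $\Pfast$ has a root in $|z|>1$ for some $P\in\mathcal P$.
Then there is $\overline\Delta_\circ>0$ such that the loop is not robustly internally stable for any $\Delta\in(0,\overline\Delta_\circ)$.
\end{thm}

\begin{pf}
\emph{Sufficiency.}
If no such $\overline\Delta$ exists, there are periods $\Delta_k\to0^+$, plants $P_k\in\mathcal P$, and roots $z_k=1+\Delta_k\gamma_k$ of the corresponding $\Psi^\dt$ with $|z_k|\ge1$.
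Along a subsequence, $P_k\to P_\infty\in\mathcal P$, and either $\gamma_k$ converges or $|\gamma_k|\to\infty$.

If $\gamma_k\to\gamma_\infty$, then \eqref{eq:slow} gives $\Pslow(\gamma_\infty)=0$ for the plant $P_\infty$. Also,
\[
0\le\frac{|z_k|^2-1}{\Delta_k}=2\operatorname{Re}\gamma_k+\Delta_k|\gamma_k|^2\to2\operatorname{Re}\gamma_\infty .
\]
This contradicts (a) or (b).

If $|\gamma_k|\to\infty$, then \eqref{eq:fast} gives $z_k^{-m}\Pfast(z_k)\to0$, with $\Pfast$ taken for the plant $P_k$.
But $z^{-m}\Pfast(z)$ is a polynomial in $g$ and $w=1/z$ that has no zero on the compact set $\underline g\le g\le\overline g$, $|w|\le1$.
Indeed, this is (c) for $w\neq0$, and it follows from $\deg\Pfast=m$ for $w=0$.
The polynomial is therefore bounded away from zero there, a contradiction.

\emph{Converse.}
We use Hurwitz's theorem in its simplest form: if holomorphic functions $f_\Delta$ converge uniformly to $f\not\equiv0$ on an open disk centered at a zero of $f$, then $f_\Delta$ has a zero in that disk for all small $\Delta$.
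(Take a smaller concentric circle on which $f\ne0$.
For small $\Delta$, $|f_\Delta|$ is smaller at the center than anywhere on this circle, so by the maximum principle $1/f_\Delta$ is not holomorphic in the disk.)

By hypothesis, we can fix a plant for which $\Pslow$ has a root in $\operatorname{Re}\gamma>0$ or $\Pfast$ has a root in $|z|>1$.
In the first case, apply Hurwitz's theorem to \eqref{eq:slow} on a disk about that root contained in $\operatorname{Re}\gamma>0$.
For all small $\Delta$, it gives a root $z=1+\Delta\gamma$ of $\Psi^\dt$ with $\operatorname{Re}z>1$.
In the second case, take a disk about the root whose closure lies in $|z|>1$.
On this disk $z$ is bounded and $|\gamma|\to\infty$ uniformly, so Hurwitz's theorem applies to \eqref{eq:fast}.
For all small $\Delta$, the left-hand side of \eqref{eq:fast} vanishes somewhere in the disk, and so does $\Psi^\dt$, because $\gamma\ne0$ there.
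\end{pf}

\section{Further Remarks on Stability Analysis}\label{sec:remarks}

\subsection{Comparison with the Original Proof}

With $h=\deg\Pslow$, the fast limit in \citet[Lemma~6]{PLJS19} reads
\[
\Delta^h\Psi^\dt\to g_\nn(z-1)^h\,\Pfast(z).
\]
Its right-hand side has a root of multiplicity $h$ on the unit circle.
One must then show that the $h$ poles tending to this root are exactly those found in the variable $\gamma$, where the degree can drop in the limit.
In \eqref{eq:fast} the factor $(z-1)^h$ is absent, and the estimate reaches all the way to the region where \eqref{eq:slow} takes over.
This has three consequences.

First, the lemma that matches roots with their multiplicities under a drop of degree (Lemma~5 there) is not needed, and neither is the labeling of the poles as slow or fast.
Sufficiency uses no result on the perturbation of roots, and the converse needs the existence of just one root.

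Second, the theorem on limiting zeros (Lemma~1 there) is replaced by the division \eqref{eq:division}.
The numerator of the sampled plant is never factored, and nothing is used about $M^\star$ except its definition \eqref{eq:EF}.

Third, robust stability requires one bound $\overline\Delta$ for the whole of $\mathcal P$.
The limits of the roots in \citet{PLJS19} are taken for a fixed plant, and the passage to a common bound is left implicit.
Here the plant varies along the sequence in the proof, so no further step is required.

\subsection{Characteristic Polynomial and Transfer Functions}\label{sec:tf}

\citet{PLJS19} introduce internal stability through the transfer functions from $(r,\hat d)$ to $(r-y,u,y)$, where $\hat d$ is a disturbance added to the DT state equation.
They identify it with the Schur property of $\Psi^\dt$ before stating their theorem.
The identification is valid in the absence of unstable cancellations, a hypothesis that \citet{KC26} make explicit for the CT-DOB.
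We record the precise relation.
The transfer functions are proper, since the plant is strictly proper and the controller \eqref{eq:law} is proper.

\begin{prop}\label{prop:tf}
If $\Psi^\dt$ is Schur, then these transfer functions are stable.
The reverse implication holds if neither of the pairs $(N^\dt,D^\dt)$ and $(X,Y)$ has a common root in $|z|\ge1$.
\end{prop}

\begin{pf}
With the polynomial row vector $V:=D^\dt H(zI-A^\dt)^{-1}$, the plant is $D^\dt y=N^\dt u+V\hat d$.
Writing $Z:=N_\cc^\dt N_\nn^\dt D_\qq^\dt$, we get
\begin{equation}\label{eq:closed}
\Psi^\dt y=N^\dt Zr+YV\hat d,\qquad \Psi^\dt u=D^\dt Zr-XV\hat d .
\end{equation}
This proves the first claim.
For the second, let $\Psi^\dt(z_0)=0$ with $|z_0|\ge1$.
The identities $VB^\dt=N^\dt$ and $V(zI-A^\dt)=D^\dt H$ show that $V(z_0)\ne0$.
So $XV$ or $YV$ is nonzero at $z_0$, and $z_0$ is a pole of a transfer function from $\hat d$.
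\end{pf}

The sufficiency part of Theorem~\ref{thm:main} thus holds for the transfer functions with no further hypothesis.
Its converse has to be read as a statement about $\Psi^\dt$, as it is in the original proof, unless cancellations are excluded.
To see this, take $\mathcal P=\{1/s\}$, $C=C^\dt=1$, $P_\nn^\dt=(2-z)/\gamma$, $N_\qq^\dt=(2-z)/4$, and $D_\qq^\dt=(z-\frac12)^2$.
Assumptions~\ref{asm:plant} and~\ref{asm:ctrl} hold, and
\[
\Pfast=(2-z)\,z\,(z-\tfrac34),\qquad
\Delta\,\Psi^\dt=(2-z)\big[(z-1)\,z\,(z-\tfrac34)+\Delta(z-\tfrac12)^2\big].
\]
The bracket is Schur for small $\Delta$, since its roots are $O(\Delta)$, $\frac34+O(\Delta)$, and $1-\Delta+O(\Delta^2)$.
The unstable root $z=2$ predicted by Theorem~\ref{thm:main} is present in $\Psi^\dt$.
However, it is also a root of $X$, $Y$, and $Z$, so it cancels from every transfer function in \eqref{eq:closed}.

\section{Conclusion}

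We have proved the robust stability theorem of \citet{PLJS19}, for the same plants and the same class of DT-DOBs, from two approximations of the characteristic polynomial.
One holds where $\gamma$ is bounded, and the other holds on the rest of the unstable region.
Beyond these, the proof uses only compactness for sufficiency and the maximum principle for the converse.
As in the original theorem, the marginal cases are left undecided.

\end{document}
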